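# BOUNDEDNESS OF OPTIMAL CONTROLS FOR TWO-COMPONENT ELLIPTIC SYSTEMS WITH NONCONVEX STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control, with quadratic tracking cost, of a semilinear elliptic system with two components and smooth coefficients. The state must stay in a closed Lipschitz region of the plane, for instance a polygon with re-entrant corners or holes. We prove that, in the interior of the domain, every locally optimal control is bounded and of class $H^1$, and the state has bounded second derivatives. In two space dimensions this holds for every elliptic principal part. In three it holds under a positivity condition. This condition is satisfied for every Lipschitz region if the principal part is a matrix multiple of a scalar operator, and for every elliptic system if the region is $C^1$. No convexity, curvature bound or Slater condition is used. For three components the result is false, already for the Laplacian and a polyhedral region. For polygons in two space dimensions we also show that the control is continuous wherever the state avoids the re-entrant vertices, and that such vertices can produce discontinuities.

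*Key words and phrases.* optimal control, nonconvex state constraints, polygonal constraints, regularity of Lagrange multipliers, fourth order obstacle problem.

## 1. Introduction

Pointwise state constraints in elliptic control problems lead to Lagrange multipliers that are measures [4]. How much regularity the optimal control retains determines the accuracy of numerical methods [6]. Kunisch, Liang and Lu [12] passed from box constraints to a vector-valued state confined to a convex polygon. We investigate the regularity of the control for such states. We also let the admissible region be nonconvex, as it is when certain combinations of the two components have to be avoided.

On a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n=2,3$, consider the system

$$\Lambda y+F(x,y)=u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0, \tag{1.1}$$

where $y$ and $u$ take values in $\mathbb R^2$ and $\Lambda$ is elliptic of second order with smooth coefficients. For $\alpha>0$ and $y_d\in L^2(\Omega)^2$ let

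$$J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2 ,$$

with $\|\cdot\|$ the $L^2$ norm. Let $D\subset\mathbb R^2$ be a closed set with Lipschitz boundary.

**Problem 1.1.** *Minimize $J(y,u)$ subject to (1.1) and $y(x)\in D$ for all $x\in\Omega$.*

Our main result, Theorem 3.1, states that every local solution satisfies

$$u^*\in L^\infty_{loc}\cap H^1_{loc},\qquad y^*\in W^{2,\infty}_{loc}\cap H^3_{loc}. \tag{1.2}$$

For $n=2$ the operator $\Lambda$ is arbitrary. For $n=3$ we need Assumption 2.1, which holds in particular for every $D$ if the principal part is $-B\Delta$ with an invertible matrix $B$. If $n=2$ and $D$ is a convex polygon, then $u^*$ is even continuous in $\Omega$ (Theorem 5.1). For the Laplacian on a convex or smooth planar domain, every nonconvex polygon containing the origin admits a discontinuous optimal control (Theorem 6.2).

For convex polygons, [12] gives a multiplier that is a measure under the Slater condition, and an element of $(H^2\cap H_0^1)^*$ without it. The recent work [5] on parabolic reaction-diffusion systems with box constraints also uses measure multipliers. Results of the type (1.2) are known for a scalar state with smooth bounds. They are due to Frehse [8, 9] for the biharmonic obstacle problem and to Schild [16] for thin obstacles. Casas, Mateos and Vexler [6] proved them for control problems and derived finite element error estimates. Caffarelli and Friedman [2] obtained $C^2$ regularity in the plane. From [2, 16] we take the plan of bounding the Newtonian potential of the multiplier on its support and deducing the remaining estimates from that bound.

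The scalar argument rests on a one-sided bound for second derivatives at contact points. Here such a bound involves the curvature of $\partial D$, and it is lost at a re-entrant vertex. For the Dirichlet energy this loss is real: Liu [14] shows that continuous minimizers need not be $C^{1,1}$ even for planar targets with $C^{1,\beta}$ boundary, $\beta<1$.

We use a topological argument instead. Where the potential is large, a linear combination of the components of $y$ is strongly concave. The image of $y$ then has to pass either to the left or to the right of an exterior cone of $D$, which gives the contact point a sign. Points of opposite sign contribute only a bounded amount to each other's potential. Points of equal sign can be ordered by the slope of the normal, and a finite induction bounds the potential.

The number of state components is essential, since the distinction between left and right exists only in the plane. With three components (1.2) fails for $n=2$ and for $n=3$ (Theorem 6.1).

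## 2. Preliminaries and Problem Setting

### 2.1. Problem Setting

Let $W=(H^2\cap H_0^1)(\Omega)^2$, which embeds compactly into $C(\overline\Omega)^2$. We assume that $F\in C^2(\overline\Omega\times\mathbb R^2;\mathbb R^2)$ and

$$\Lambda y=-\sum_{i,j}A^{ij}\partial_i\partial_jy+\sum_iA^i\partial_iy+A^0y$$

with coefficients in $C^\infty(\overline\Omega;\mathbb R^{2\times2})$. Ellipticity means that $a(x,\xi)=\sum A^{ij}(x)\xi_i\xi_j$ is invertible for $\xi\ne0$. With the formal adjoint $\Lambda^*$ we put

$$\mathcal L=\Lambda^*\Lambda,\qquad m(x,\xi)=\big(a(x,\xi)^Ta(x,\xi)\big)^{-1}.$$

The matrix $m$ is symmetric and positive definite.

Let $\hat J(y)=J(y,\Lambda y+F(\cdot,y))$. A feasible $y^*\in W$ is a *local solution* if it minimizes $\hat J$ among the feasible states in an $H^2$ neighborhood of $y^*$. Its control is denoted by $u^*$. Global solutions exist by the direct method if, for example, $0\in D$, $F=0$ and $\Lambda:W\to L^2(\Omega)^2$ is an isomorphism.

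We assume that every $q\in\partial D$ has a *chart*. This consists of an open neighborhood $O$ of $q$, orthonormal coordinates in $\mathbb R^2$, a number $L>0$ and an $L$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ such that

$$D\cap O=\{v\in O:\ v_2\ge\psi(v_1)\}.$$

To a chart we associate the segment $\mathcal N=\{(s,1):|s|\le L\}$, which contains the inner normal directions. A *polygon* is a compact connected set of this kind whose boundary consists of finitely many segments.

**Assumption 2.1** (only for $n=3$). *For all $x\in\Omega$ and $q\in\partial D$ there are a chart at $q$ and a vector $\ell\in\mathcal N$ with*

$$\ell\cdot m(x,\omega)\nu>0\qquad\text{for all }\omega\in\mathbb S^2,\ \nu\in\mathcal N. \tag{2.1}$$

*Remark 2.1.* The assumption holds in the following two cases.

(a) *$D$ is arbitrary and $a(x,\xi)=b(x,\xi)B(x)$ with scalar $b$.* Then $m(x,\omega)$ is a positive multiple of $(B^TB)^{-1}$. In the scalar product given by this matrix, $\mathcal N$ spans an angle smaller than $\pi$, and we take $\ell$ on its bisector.

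(b) *$\Lambda$ is arbitrary and $\partial D$ is $C^1$.* Then $L$ can be made as small as we like, and $\ell=(0,1)$ works.

### 2.2. Potential Theory

Put $G(r)=1+\log^+(1/r)$ if $n=2$ and $G(r)=1/r$ if $n=3$, and let $G_\rho(w)=G(\max(\rho,|w|))$. The function $G$ is nonincreasing and $rG(r)$ is nondecreasing, so

$$G(r)\le\theta\,G(\theta r)\qquad(\theta\ge1). \tag{2.2}$$

We use the following classical facts on finite measures $\lambda\ge0$ with compact support [13, 15].

**(P1)** The potential $\int G(|x-z|)\,d\lambda(z)$ is lower semicontinuous. The measure belongs to $H^{-1}(\mathbb R^n)$ exactly if its energy $\iint G\,d\lambda\,d\lambda$ is finite, and $\|\lambda\|_{H^{-1}}^2$ is at most a constant times the energy. A point, or for $n=3$ a Lipschitz curve, carries no nonzero measure of finite energy.

**(P2)** For $n=2$, the upper limit of $\int\log\frac1{|x-z|}\,d\lambda(z)$ as $x\to x_0\in\operatorname{supp}\lambda$ does not change if $x$ is restricted to $\operatorname{supp}\lambda$. Here $x=x_0$ is allowed [15, Theorem 3.1.3].

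**(P3)** A planar segment of length $2\rho$ carries a probability measure, symmetric and absolutely continuous with respect to length, whose logarithmic potential is continuous, equals $\log(2/\rho)$ on the segment, and is smaller elsewhere.

Local statements will be scaled to balls $B_r$ centered at $0$, with $\Lambda$ defined near $\overline B_4$. The principal part of $\mathcal L$, frozen at $z$, has John's fundamental matrix [11]

$$\Gamma_z(w)=\begin{cases}\dfrac1{8\pi^2}\displaystyle\int_{\mathbb S^1}(w\cdot\omega)^2\log|w\cdot\omega|\;m(z,\omega)\,d\omega,&n=2,\\[3mm]-\dfrac1{16\pi^2}\displaystyle\int_{\mathbb S^2}|w\cdot\omega|\;m(z,\omega)\,d\omega,&n=3.\end{cases}$$

It is smooth for $w\ne0$. For $n=3$ it is homogeneous of degree one. For $n=2$ it is the sum of $Q_z(w)\log|w|$ and a function homogeneous of degree two, where

$$Q_z(w)=\frac1{8\pi^2}\int_{\mathbb S^1}(w\cdot\omega)^2m(z,\omega)\,d\omega\ \ge\ c|w|^2I .$$

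Let $\mathcal M$ be the convex hull of the matrices $m(z,\omega)$ with $z\in\overline B_4$, $|\omega|=1$. The next two lemmas are proved in the Appendix.

**Lemma 2.2.** *Let $y\in H^2(B_4)^2$ satisfy $\mathcal Ly=\mu+f$ with a Radon measure $\mu$ and $f\in L^2$. Then*

$$y(x)=\int_{\overline B_3}\big(\Gamma_z(x-z)+K(x,z)\big)\,d\mu(z)+g(x)\qquad(x\in\overline B_2),$$

*where $\|g\|_{C^2(\overline B_2)}\le C(\|y\|+\|f\|+|\mu|(\overline B_3))$. The kernel $K$ depends only on $\Lambda$ and is smooth for $x\neq z$. Moreover, $K$ and $\nabla_xK$ are continuous, and $|\nabla_x^2K|\le C|x-z|^{-(n-2)/2}$.*

**Lemma 2.3.** *Let $T_z(w,h)=\Gamma_z(w+h)-\Gamma_z(w)-\nabla\Gamma_z(w)h$. Let $z\in\overline B_3$, $|w|\le6$ and $0<|h|\le1$, with $w\ne0\ne w+h$ if $n=3$. Then:*

(a) *$|\nabla\Gamma_z(w+h)-\nabla\Gamma_z(w)|\le C|h|G_{|h|}(w)$ and $|T_z(w,h)|\le C|h|^2G_{|h|}(w)$.*

(b) *If $n=2$, then $|T_z(w,h)+G_{|h|}(w)Q_z(h)|\le C|h|^2$.*

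(c) *If $n=3$, then $T_z(w,h)=-k(w,h)\,\bar m$ for some $\bar m\in\mathcal M$ depending on $z,w,h$. With $\hat w=w/|w|$,*

$$c\,|\hat w\times h|^2G_{|h|}(w)\le k(w,h)\le C|h|^2G_{|h|}(w).$$

## 3. First Order Optimality Condition and Regularity

### 3.1. Optimality System

**Theorem 3.1.** *Let $n=2$, or let $n=3$ and Assumption 2.1 hold. Let $y^*$ be a local solution of Problem 1.1.*

(i) *We have $y^*\in(W^{2,\infty}_{loc}\cap H^3_{loc})(\Omega)^2$ and $u^*\in(L^\infty_{loc}\cap H^1_{loc})(\Omega)^2$.*

(ii) *There is a unique $\mathbb R^2$-valued Radon measure $\mu^*$ on $\Omega$ with*

$$\alpha\big(\Lambda^*u^*+F_y(\cdot,y^*)^Tu^*\big)+y^*-y_d=\alpha\mu^*. \tag{3.1}$$

*It is supported in $\{y^*\in\partial D\}$, and $-d\mu^*/d|\mu^*|$ lies $|\mu^*|$-a.e. in the Clarke normal cone of $D$ at $y^*$. Every restriction of $|\mu^*|$ to a compact set has a bounded potential. In particular $\mu^*\in H^{-1}_{loc}$.*

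(iii) *If in addition $0\in\operatorname{int}D$ and both $\Lambda$ and $\Lambda^*$ map $W$ onto $L^2(\Omega)^2$, then $u^*\in(L^\infty\cap H_0^1)(\Omega)^2$.*

*Remark 3.1.* Parts (i) and (ii) allow $0$ to be a vertex of $D$, as in the computations of [12], where thin active sets were observed. By (P1) the multiplier never charges a point, nor a Lipschitz curve if $n=3$. We make no claim up to $\partial\Omega$ when $0\in\partial D$, and we do not know whether Assumption 2.1 can be dropped.

The proof depends on an estimate for smooth constraints that does not involve their curvature.

**Proposition 3.2.** *Let $\psi\in C^2(\mathbb R)$ with $|\psi'|\le L$ and $\psi''$ bounded. If $n=3$, let (2.1) hold with one $\ell\in\mathcal N$ for all $x\in\overline B_4$. Suppose that $y\in H^2(B_4)^2$, $f\in L^2(B_4)^2$ and a Radon measure $\lambda\ge0$ satisfy*

$$\begin{cases}\mathcal Ly=\nu\lambda+f,\qquad \nu=(s,1),\quad s=-\psi'(y_1),\\ y_2\ge\psi(y_1)\ \text{ in }B_4,\qquad y_2=\psi(y_1)\ \text{ on }\operatorname{supp}\lambda.\end{cases} \tag{3.2}$$

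*Then, with $C$ depending only on $\Lambda$, $L$ and $\ell$,*

$$\sup_{x\in B_{1/2}}\int_{\overline B_3}G(|x-z|)\,d\lambda(z)+\|\nabla^2y\|_{L^\infty(B_{1/2})}\le C\big(\|y\|_{H^2(B_4)}+\|f\|\big).$$

The proposition is proved in Section 4.

### 3.2. Regularization and Passage to the Limit

*Proof of Theorem 3.1:* Define the distribution $\mu^*$ by (3.1). Since $F(\cdot,y^*)\in H^2$, we have $\mathcal Ly^*-\mu^*\in L^2$. If $y^*(x_0)\in\operatorname{int}D$, then near $x_0$ we get $\mu^*=0$ and $y^*\in H^4\subset C^2$.

Let $y^*(x_0)\in\partial D$. Choose a chart at this point, as in Assumption 2.1 if $n=3$. Choose a ball $B\Subset\Omega$ centered at $x_0$ such that $y^*(\overline B)\subset O$ and, if $n=3$, (2.1) holds on $\overline B$. Fix $\varepsilon>0$ so small that the condition $\|y-y^*\|_{H^2}\le\varepsilon$ places $y$ in the neighborhood of optimality and implies $y(\overline B)\subset O$.

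By mollifying $\psi$ and subtracting a constant we obtain smooth functions $\psi_\gamma$, $\gamma\ge1$, with bounded second derivative and

$$|\psi_\gamma'|\le L,\qquad\psi-1/\gamma\le\psi_\gamma\le\psi.$$

Using a proximal term as in [1], let $y_\gamma$ minimize $\hat J(y)+\frac12\|y-y^*\|^2$ subject to

$$y\in y^*+H_0^2(B)^2,\qquad\|y-y^*\|_{H^2}\le\varepsilon,\qquad y_2\ge\psi_\gamma(y_1)\ \text{ in }B.$$

This set is weakly compact and contains $y^*$. Every weak limit point $\hat y$ of $y_\gamma$ as $\gamma\to\infty$ is feasible for Problem 1.1, and

$$\hat J(\hat y)+\tfrac12\|\hat y-y^*\|^2\le\hat J(y^*)\le\hat J(\hat y).$$

Hence $y_\gamma\rightharpoonup y^*$ and $\hat J(y_\gamma)\to\hat J(y^*)$. The corresponding controls $u_\gamma$ converge weakly and their norms converge, so they converge strongly. The interior elliptic estimate gives $y_\gamma\to y^*$ in $H^2$. Thus the norm constraint is inactive for large $\gamma$.

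Let $\alpha\mu_\gamma\in H^{-2}(B)^2$ be the derivative of the regularized functional at $y_\gamma$. Then $\mathcal Ly_\gamma=\mu_\gamma+f_\gamma$, where

$$f_\gamma=-\Lambda^*F(\cdot,y_\gamma)-F_y(\cdot,y_\gamma)^Tu_\gamma-\alpha^{-1}(2y_\gamma-y_d-y^*)$$

is bounded in $L^2$. Varying only the second component shows that $\lambda_\gamma:=\mu_{\gamma,2}$ is a nonnegative measure supported in the contact set. For $\varphi\in C_c^\infty(B)$ the variation

$$y_\gamma+\big(t\varphi,\ \psi_\gamma(y_{\gamma,1}+t\varphi)-\psi_\gamma(y_{\gamma,1})\big)$$

is differentiable in $H^2$ and feasible for small $t$ of either sign. It yields $\mu_{\gamma,1}=-\psi_\gamma'(y_{\gamma,1})\lambda_\gamma$. After scaling $B$ to $B_4$, Proposition 3.2 therefore gives bounds independent of $\gamma$.

We have $\mu_\gamma\to\mu^*$ as distributions. Since $|\mu_{\gamma,1}|\le L\lambda_\gamma$, the convergence also holds weakly as Radon measures, and $\mu^*=(s^*,1)\lambda^*$ with $\lambda^*\ge0$. The bounds on $\nabla^2y_\gamma$ and on the potential pass to the limit by lower semicontinuity. By (P1), $\mu^*\in H^{-1}$ near $x_0$, and so $y^*\in H^3$ there.

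Let $B'\Subset B$ be a ball and $I$ an open interval containing $y_1^*(\overline{B'})$. For large $\gamma$, the values of $\psi_\gamma'(y_{\gamma,1})$ on $B'$ lie between the essential infimum and supremum of $\psi'$ on $I$. The same is then true of $-s^*$, $\lambda^*$-a.e. on $B'$. Using countably many balls and intervals, we find that $-s^*$ lies a.e. in Clarke's generalized gradient $\partial\psi(y_1^*)$ [7]. A covering argument now gives (i) and (ii).

For (iii), the active set is compact in $\Omega$. Let $\chi$ be smooth, equal to $1$ near $\partial\Omega$ and to $0$ near the active set. Then $\hat J'(y^*)(\chi\varphi)=0$ for all $\varphi\in W$. The commutator of $\Lambda$ and $\chi$ has order one and compactly supported coefficients, and $u^*\in H^1_{loc}$. Hence there is $\tilde f\in L^2$ with $(\chi u^*,\Lambda\varphi)=(\tilde f,\varphi)$ for all $\varphi\in W$. If $p\in W$ solves $\Lambda^*p=\tilde f$, surjectivity of $\Lambda$ gives $\chi u^*=p$. Together with (i) this proves (iii). □

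## 4. The Uniform Estimate

In this section we prove Proposition 3.2. Let $E=\|y\|_{H^2}+\|f\|$. Dividing $y,f,\lambda$ by $E$ and replacing $\psi$ by $\psi(E\,\cdot)/E$, we may assume $E=1$. Constants $c,C>0$ depend only on $\Lambda,L,\ell$.

Testing the second component of (3.2) with a cut-off function gives $\lambda(\overline B_3)\le C$. From now on $\lambda$ is restricted to $\overline B_3$, and $S$ is its support. Put

$$V(x,\rho)=\int G_\rho(x-z)\,d\lambda(z),\qquad V(x)=V(x,0)\in[0,\infty].$$

Then $V(x,\rho)$ increases to $V(x)$ as $\rho\downarrow0$. By (2.2),

$$V(x,\rho)\le\theta V(x,\theta\rho)\quad(\theta\ge1),\qquad V(x',\rho)\le2V(x,\rho)\quad(|x-x'|\le\rho). \tag{4.1}$$

### 4.1. Concavity at Points of Large Potential

Write $d_x(h)=y(x+h)-y(x)$. For $x\in S$, the constraint implies that $d=d_x(h)$ satisfies

$$d_2\ge-L|d_1|,\qquad \nu(x)\cdot d\ge-\|\psi''\|_\infty|d|^2. \tag{4.2}$$

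The second inequality will be used only in the limit $h\to0$.

**Lemma 4.1.** *We have $y\in C^1(B_2)^2$, and $\nabla y(x)$ has rank at most one for $x\in S\cap B_2$. For $x\in B_1$ and $0<|h|\le1$,*

$$|\nabla y(x+h)-\nabla y(x)|\le C|h|\big(1+V(x,|h|)\big), \tag{4.3}$$

*and the remainder $R_x(h)=d_x(h)-\nabla y(x)h$ satisfies*

$$\Big|R_x(h)-\int T_z(x-z,h)\nu(z)\,d\lambda(z)\Big|\le C|h|^2\big(1+V(x,|h|)^{1/2}\big). \tag{4.4}$$

*Proof:* We use the representation of Lemma 2.2. For $n=2$ its kernel is $C^1$ in $x$. For $n=3$ the kernel is Lipschitz, and so is $y$. At $x\in S\cap B_2$, dominated convergence then gives

$$d_x(h)+d_x(-h)=2\lambda(\{x\})\,\Gamma_x(h)\nu(x)+o(|h|).$$

Since $\nu\cdot\Gamma_x(h)\nu\le-c|h|$, (4.2) forces $\lambda(\{x\})=0$. Thus $\lambda$ has no atoms in $B_2$, and $y\in C^1$ by dominated convergence. In both dimensions (4.2) now implies $\nu(x)^T\nabla y(x)=0$ on $S\cap B_2$.

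Integrating the bound for $\nabla_x^2K$ along a segment gives

$$|\nabla_xK(x+h,z)-\nabla_xK(x,z)|\le C|h|\,G_{|h|}(x-z)^{1/2}.$$

The Taylor remainder of $K$ satisfies the same bound with $|h|^2$ in place of $|h|$. The Cauchy–Schwarz inequality and Lemma 2.3(a) yield (4.3) and (4.4). □

Let $V_0\ge1$ be a large threshold, depending only on $\Lambda,L,\ell$. It will be fixed after Lemma 4.4, and the constants up to that point do not depend on it. We call $\rho\in(0,1]$ *admissible* for $x\in B_1$ if $V(x,\rho)\ge V_0$.

**Lemma 4.2.** *Let $\rho$ be admissible for $x$ and write $V=V(x,\rho)$. There are a vector $\ell(x,\rho)=(\bar s,1)\in\mathcal N$ and a set $\mathcal G(x,\rho)\subset\mathbb S^{n-1}$ such that*

$$\ell(x,\rho)\cdot R_x(te)\le-ct^2V,\qquad|R_x(te)|\le Ct^2V \tag{4.5}$$

*for $e\in\mathcal G(x,\rho)$ and $\rho/2\le t\le\rho$. For $n=2$ the set $\mathcal G(x,\rho)$ is the whole circle. For $n=3$ it is the sphere without two antipodal open caps of angular radius $\pi/18$.*

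*Proof:* The second inequality follows from (4.1) and (4.3).

For $n=2$ take

$$\ell(x,\rho)=\frac1V\int G_\rho(x-z)\nu(z)\,d\lambda(z). \tag{4.6}$$

We have $|G_t-G_\rho|\le\log2$ and $|Q_z(e)-Q_x(e)|\,G_\rho(x-z)\le C$. Hence Lemma 2.3(b) and (4.4) give

$$R_x(te)=-t^2V\,Q_x(e)\,\ell(x,\rho)+O(t^2V^{1/2}).$$

Since $Q_x(e)\ge cI$, the claim follows for large $V_0$.

For $n=3$ take $\ell(x,\rho)=\ell$. With $w=x-z$, the matrix

$$P=\frac1V\int\hat w\hat w^T\,G_\rho(w)\,d\lambda(z)$$

is positive semidefinite and has trace one. Let $p$ be a unit eigenvector for its largest eigenvalue. The other eigenvalues are at most $1/2$, so $1-e\cdot Pe\ge\frac12|e\times p|^2$. We center the caps at $\pm p$. Lemma 2.3(c) and $G_t\ge G_\rho$ give

$$\int k(x-z,te)\,d\lambda(z)\ge ct^2V\qquad(e\in\mathcal G(x,\rho)). \tag{4.7}$$

By (2.1), $\ell\cdot\bar m\nu\ge c$ for all $\bar m\in\mathcal M$ and $\nu\in\mathcal N$. The claim follows from (4.4) for large $V_0$. □

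### 4.2. The Sign of a Contact Point

For admissible $\rho$ define

$$\mathcal E(x,\rho)=\{e\in\mathcal G(x,\rho):\ \ell(x,\rho)\cdot\nabla y(x)e\le0\}.$$

For $n=2$ this is a closed half circle or the whole circle. For $n=3$ it is a closed hemisphere or the whole sphere, with two small antipodal caps removed. These sets have two elementary properties: *each of them is connected, and any two of them intersect.* To see the latter for $n=3$, note that two closed hemispheres share half of a great circle, while four caps cover arcs of total length at most $4\pi/9$.

Let $\Sigma=\{x\in S\cap B_1:\ V(x)>V_0\}$. For $x\in\Sigma$ the admissible radii form a nonempty interval with left endpoint $0$.

**Lemma 4.3.** *Every $x\in\Sigma$ has a sign $\sigma(x)\in\{-1,1\}$ such that*

$$\sigma(x)\big(y_1(x+\rho e)-y_1(x)\big)\ge c\rho^2V(x,\rho)$$

*for all admissible $\rho$ and all $e\in\mathcal E(x,\rho)$.*

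*Proof:* Let $e\in\mathcal E(x,\rho)$, $\rho/2\le t\le\rho$ and $d=d_x(te)$. By (4.2) and (4.5),

$$-2L|d_1|\le\bar sd_1+d_2=\ell(x,\rho)\cdot d\le-ct^2V(x,\rho).$$

This is the required lower bound for $|d_1|$. In particular $d_1\ne0$, so its sign is constant on the connected set of these vectors $te$. If $\rho/2\le\rho'\le\rho$, the sets belonging to $\rho$ and $\rho'$ have a common element $\rho'e$. Hence the sign does not depend on $\rho$. □

The next lemma shows that a fixed fraction of the potential at $x$ comes from points whose slopes lie strictly on one side of $s(x)$.

**Lemma 4.4.** *There is $\delta>0$, depending only on $\Lambda,L,\ell$, such that every $x\in\Sigma$ satisfies*

$$V(x)\le C\int_{Z(x)}G(|x-z|)\,d\lambda(z),\qquad Z(x)=\{z\in S:\ \sigma(x)(s(x)-s(z))\ge\delta\}.$$

*Proof:* Let $\rho$ be admissible, $V=V(x,\rho)$ and $\sigma=\sigma(x)$. The kernel of $\nabla y(x)$ has dimension at least $n-1$, so it contains some $e\in\mathcal G(x,\rho)$. This $e$ belongs to $\mathcal E(x,\rho)$. The vector $v=\rho^{-2}d_x(\rho e)=\rho^{-2}R_x(\rho e)$ satisfies

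$$|v|\le CV,\qquad\sigma v_1>0,\qquad\ell(x,\rho)\cdot v\le-cV.$$

Since $\rho^2V\le C\rho^2G(\rho)\to0$, (4.2) gives

$$\nu(x)\cdot v\ge-C\|\psi''\|_\infty\rho^2V^2\ge-o(1)V\qquad(\rho\to0). \tag{4.8}$$

Subtraction yields $(s(x)-\bar s)v_1\ge cV/2$ for small $\rho$. Therefore

$$\sigma(s(x)-\bar s)\ge c_1>0, \tag{4.9}$$

with $c_1$ independent of $\psi''$.

Let $n=2$ and $\delta=c_1/2$. By (4.6) and (4.9),

$$2\delta V\le\int\sigma(s(x)-s(z))\,G_\rho(x-z)\,d\lambda\le\delta V+2L\int_{Z(x)}G_\rho(x-z)\,d\lambda.$$

The claim follows as $\rho\to0$.

Let $n=3$. There is $c_2>0$ such that $\nu'\cdot\bar m\nu\ge2c_2$ whenever $\bar m\in\mathcal M$, $\nu\in\mathcal N$ and $\nu'$ lies on the segment from $\ell$ to $\nu$. Indeed, this holds at both endpoints, by (2.1) and by positive definiteness. If $z\in S\setminus Z(x)$, then

$$\sigma\bar s<\sigma s(x)<\sigma s(z)+\delta.$$

Thus $\nu(x)$ is within distance $\delta$ of the segment from $\ell$ to $\nu(z)$. We fix $\delta$ so small that this implies $\nu(x)\cdot\bar m\nu(z)\ge c_2$. Then (4.8), (4.4) and Lemma 2.3(c) give

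$$o(1)V\ge-\nu(x)\cdot v\ge\frac{c_2}{\rho^2}\int k(x-z,\rho e)\,d\lambda-C\int_{Z(x)}G_\rho(x-z)\,d\lambda-CV^{1/2}.$$

By (4.7) the first term on the right is at least $cV$. For large $V_0$ and small $\rho$ we obtain $V\le C\int_{Z(x)}G_\rho(x-z)\,d\lambda$, and we let $\rho\to0$. □

The threshold $V_0$ is now fixed.

**Lemma 4.5.** *If $x,x'\in\Sigma$ have opposite signs, then $V(x,|x-x'|)\le C$.*

*Proof:* Let $r=|x-x'|$ and $\rho=\theta r$ with $\theta\ge1$. Suppose that $\rho\le1$ and $V(x,\rho)\ge2V_0$. By (4.1), $\rho$ is admissible for both points. Choose $e\in\mathcal E(x,\rho)\cap\mathcal E(x',\rho)$. The first components of $d_x(\rho e)$ and $d_{x'}(\rho e)$ have opposite signs. Lemma 4.3, (4.3) and (4.1) give

$$c\rho^2V(x,\rho)\le|d_x(\rho e)-d_{x'}(\rho e)|\le r\max_{\xi\in[x,x']}|\nabla y(\xi+\rho e)-\nabla y(\xi)|\le Cr\rho\,V(x,\rho).$$

This is impossible if $\theta>C/c$. Fix such a $\theta$. Then either $\rho>1$ or $V(x,\rho)<2V_0$. In both cases $V(x,r)\le\theta V(x,\rho)\le C$. □

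### 4.3. Induction on the Slope

*Proof of Proposition 3.2:* To localize, let $\eta(x)=(1-|x|)^+$. For closed $X\subset S$ put

$$U_X(x)=\int_XG(|x-z|)\,\eta(z)\,d\lambda(z),\qquad U=U_S.$$

Since $|\eta(x)-\eta(z)|\,G(|x-z|)\le C$, we have on $\overline B_3$, with the convention $0\cdot\infty=0$,

$$U(x)\le\eta(x)V(x)+C,\qquad\eta(x)\int_XG(|x-z|)\,d\lambda\le U_X(x)+C. \tag{4.10}$$

We also use the classical weak maximum principle:

$$\text{if }U\le M\text{ on a set }X\subset S,\text{ then }U_{\overline X}\le2M\text{ everywhere}. \tag{4.11}$$

Indeed, $U\le M$ on $\overline X$ by lower semicontinuity. If $x'\in\overline X$ is nearest to $x$, then $|x'-z|\le2|x-z|$ for $z\in\overline X$, and (2.2) applies.

For $j\ge0$ let

$$X_j=(S\setminus\Sigma)\cup\{x\in\Sigma:\ \sigma(x)s(x)<-L+j\delta\},\qquad M_j=\sup_{X_j}U,$$

with $M_j=0$ if $X_j$ is empty. Then $X_0=S\setminus\Sigma$, and $M_0\le C$ by (4.10).

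Let $x\in X_{j+1}\cap\Sigma$, and let $\Sigma'$ be the set of points of $\Sigma$ with sign $-\sigma(x)$. A point of $Z(x)\cap\Sigma$ with the same sign as $x$ belongs to $X_j$. Hence

$$Z(x)\subset X_j\cup\Sigma'.$$

If $\Sigma'$ is nonempty, Lemma 4.5 and monotone convergence give

$$\int_{\overline{\Sigma'}}G(|x-z|)\,d\lambda\le V\big(x,\operatorname{dist}(x,\Sigma')\big)\le C,$$

also when the distance is zero. From Lemma 4.4, (4.10) and (4.11) we obtain

$$U(x)\le C\big(U_{\overline{X_j}}(x)+1\big)\le C(M_j+1).$$

Thus $M_{j+1}\le C(M_j+1)$. Since $X_j=S$ for $j>2L/\delta$, we get $U\le C$ on $S$, and by (4.11) everywhere. Now (4.10) bounds $V$ on $B_{1/2}$, and (4.3) bounds $\nabla^2y$ there. □

## 5. Continuity for Polygonal Constraints

The next theorem extends the planar result of [2] to systems. The additional difficulty is that two multipliers interact at a vertex.

**Theorem 5.1.** *Let $n=2$, let $D$ be a polygon and let $y^*$ be a local solution. On the open set of all $x\in\Omega$ for which $y^*(x)$ is not a re-entrant vertex, $y^*$ is $C^2$ and $u^*$ is continuous. In particular, $u^*\in C(\Omega)^2$ if $D$ is convex.*

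*Proof:* It suffices to consider a point, say $0$, with $y^*(0)\in\partial D$. We scale a small ball around it to $B_4$.

Suppose that $y^*(0)$ is a convex vertex with inner normals $\nu_1,\nu_2$. The functions $v_i=\nu_i\cdot(y^*-y^*(0))$ are nonnegative. Variations along the basis dual to $\nu_1,\nu_2$ show, as in [12], that

$$\mu^*=\nu_1\lambda_1+\nu_2\lambda_2,\qquad\lambda_i\ge0,\qquad\operatorname{supp}\lambda_i\subset\{v_i=0\}.$$

If $y^*(0)$ lies inside an edge, only $v_1$ is constrained and the argument below applies with $\lambda_2=0$.

By Theorem 3.1 the potentials $V_i(x)=\int_{\overline B_3}\log\frac1{|x-z|}\,d\lambda_i$ are bounded on $B_1$. Lemmas 2.2 and 2.3(a) and dominated convergence give, at every $x\in B_1$ and uniformly in $|e|=1$,

$$y^*(x+te)=y^*(x)+t\nabla y^*(x)e+t^2H(x,e)+o(t^2),$$

$$H(x,e)=-Q_x(e)\big(V_1(x)\nu_1+V_2(x)\nu_2\big)+H_0(x,e). \tag{5.1}$$

Up to a continuous term, $H_0$ is the integral against $\mu^*$ of a bounded kernel that is continuous off the diagonal. As $\mu^*$ has no atoms, $H_0$ is continuous. Also $2H(\cdot,e)=\partial_e^2y^*$ a.e. It remains to show that $V_1$ and $V_2$ are continuous at $0$.

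At a zero $x$ of $v_i$ we have $\nabla v_i(x)=0$ and $\nu_i\cdot H(x,e)\ge0$ for all $e$. If zeros of $v_i$ converge to $0$ with limiting direction $e$, the expansion at $0$ gives $\nu_i\cdot H(0,e)=0$.

Let $b_i=\limsup_{x\to0}V_i(x)-V_i(0)\ge0$. By lower semicontinuity we need to show $b_1=b_2=0$. Suppose, say, that $b_1>0$. By (P2) there are points $0\ne x^k\to0$ in $\operatorname{supp}\lambda_1$ with

$$V_1(x^k)\to V_1(0)+b_1,\qquad V_2(x^k)\to V_2(0)+b,\qquad x^k/|x^k|\to e,$$

where $0\le b\le b_2$. Put $c_{ij}=\nu_i\cdot Q_0(e)\nu_j$. From $\nu_1\cdot H(x^k,e)\ge0=\nu_1\cdot H(0,e)$ and (5.1) we get $c_{11}b_1+c_{12}b\le0$. Hence $b>0$ and

$$c_{11}b_1\le|c_{12}|\,b_2 .$$

Suppose that $\operatorname{dist}(x^k,\operatorname{supp}\lambda_2)\ge c|x^k|$ along a subsequence. Then $G(|x^k-z|)\le CG(|z|)$ on $\operatorname{supp}\lambda_2$, and dominated convergence gives $b=0$, which is false. Therefore zeros of $v_2$ also converge to $0$ with direction $e$, and $\nu_2\cdot H(0,e)=0$.

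Since $b_2>0$, (P2) provides a sequence in $\operatorname{supp}\lambda_2$ along which $V_2\to V_2(0)+b_2$. Evaluating $\nu_2\cdot H(\cdot,e)\ge0$ along it, with the same $e$ as before, gives

$$c_{22}b_2\le|c_{12}|\,b_1 .$$

Thus $c_{11}c_{22}\le c_{12}^2$, which contradicts the positive definiteness of $Q_0(e)$. □

## 6. Examples

In this section $\Lambda=-\Delta$, $F=0$, and $\alpha>0$ is arbitrary. The domain $\Omega$ is convex or smooth, so that $\|w\|_{H^2}\le C\|\Delta w\|$ on $H^2\cap H_0^1$.

### 6.1. Three Components

**Theorem 6.1.** *Let $n\in\{2,3\}$, and consider Problem 1.1 for $\mathbb R^3$-valued states with*

$$D=\{v\in\mathbb R^3:\ v_3+|v_1|+|v_2|\ge-1\}.$$

*There is $y_d\in C_c^\infty(\Omega)^3$ such that global solutions exist, and none of them has its control in $L^\infty_{loc}$ or in $H^1_{loc}$.*

*Proof:* Let $\Theta\subset\Omega$ be a closed disc if $n=2$ and a closed solid torus if $n=3$. Use smooth coordinates $(\xi,\vartheta)$ on $\Theta$, where $\xi$ ranges over the closed unit disc and $\vartheta$ over a point or a circle. Choose $\Phi\in C_c^\infty(\Omega)^2$ with $\Phi=\xi$ on $\Theta$. Choose $\zeta\in C_c^\infty(\operatorname{int}\Theta)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{\xi=0\}$. For $N\ge1$ and $0<\varepsilon\le1/2$ put

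$$y^0=(N\Phi,\,-(1+\varepsilon)\zeta),\qquad y_d=y^0+\alpha\Delta^2y^0.$$

Then

$$\hat J(y^0+w)=\hat J(y^0)+\tfrac12\|w\|^2+\tfrac\alpha2\|\Delta w\|^2.$$

The choice $w=0$ is infeasible, while $w=(0,0,\varepsilon\zeta)$ is feasible. So global solutions $y^*=y^0+w$ exist, and each has $\|w\|_{H^2}\le C\varepsilon$. All constants below are independent of $N$. Fix $\varepsilon$ such that $\|w\|_\infty\le1/4$. Then the active set lies in $\{\zeta\ge1/2\}$.

The distribution $\mu=\alpha\Delta^2w+w$ is supported in the active set. Variations in the directions $(\pm1,0,1)$ and $(0,\pm1,1)$ show that $\mu$ is a measure with $|\mu_1|,|\mu_2|\le\mu_3$. If $\mu$ were zero, then $\hat J'(y^*)=0$, because the constraint is inactive near $\partial\Omega$. This would give $w=0$. Hence $\mu_3\ne0$.

Testing with $\zeta$ gives $\mu_3(\Omega)\le C$. The fundamental solution of $\Delta^2$ is locally Lipschitz, so $w$ and $y_3^*$ have Lipschitz constants at most $C$ on $\Theta$. For large $N$, the contraction principle shows that $(y_1^*,y_2^*)=N\xi+(w_1,w_2)$ has exactly one zero $\xi(\vartheta)$ for each $\vartheta$, and that $\xi(\cdot)$ is Lipschitz. At this zero $y_3^*\ge-1$. Consequently

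$$y_3^*+|y_1^*|+|y_2^*|\ge-1+(N-C)\,|\xi-\xi(\vartheta)|\qquad\text{on }\Theta.$$

For $N>C$, the measure $\mu_3$ is therefore carried by a point if $n=2$ and by a Lipschitz curve if $n=3$. By (P1) its energy is infinite. Since $-\alpha\Delta u_3^*-\mu_3$ is a bounded function, either of $u_3^*\in L^\infty_{loc}$ and $u_3^*\in H^1_{loc}$ would make this energy finite. □

### 6.2. Re-entrant Vertices

In Theorem 3.1, $W^{2,\infty}$ cannot be replaced by $C^2$. A failure of $C^2$ regularity is known for the scalar problem with two obstacles [3]. Here it is caused by a state that passes through one vertex infinitely often.

**Theorem 6.2.** *Let $n=2$ and let $D\ni0$ be a nonconvex polygon. There is $y_d\in C^{1,1}(\overline\Omega)^2$ for which Problem 1.1 has a unique global solution, and its control is discontinuous.*

*Proof:* *Step 1: Construction.* Assume $0\in\Omega$ and let $q$ be a re-entrant vertex. After a rotation there are $r,\kappa>0$ such that, for $|v|<2r$, we have $q+v\in D$ exactly if $v_2\ge-\kappa|v_1|$.

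Let $g(t)=e^{-1/t^2}\sin(1/t)$. Choose $y^0\in C_c^\infty(\Omega)^2$ with values in $D$ such that near $0$

$$y^0(x)=q+(g(x_1),x_2^2),\qquad|y^0-q|\le r/2.$$

To obtain $y^0$, interpolate to a constant within the upper half disc at $q$, and then follow a path in $D$ to the origin.

Let $a_k=1/(k\pi)$ and $x^k=(a_k,0)$, for large $k$. In the above neighborhood choose disjoint discs $B^k\subset\{x_1>0\}$ with centers $x^k$ and radii $r_k$, on which $|g(x_1)|\ge\varepsilon_k|x_1-a_k|$ for some $\varepsilon_k>0$. Let $\chi_k\in C_c^\infty(B^k)$ satisfy $0\le\chi_k\le1$ and equal $1$ on the disc of half the radius.

The numbers $\rho_k\le r_k/4$ will be chosen very small. Constants $C_k$ may depend on $k$ but not on $\rho_k$. Let $\lambda_k$ be $\beta_k$ times the measure of (P3) on $I_k=\{a_k\}\times[-\rho_k,\rho_k]$, where

$$\beta_k=\frac{16\pi}{2\log(2/\rho_k)-3}.$$

Note that $\beta_k\to0$ as $\rho_k\to0$. The potentials of the $\lambda_k$ are uniformly bounded, so $\|\lambda_k\|_{H^{-1}}^2\le C\beta_k$. With $\Gamma(x)=\frac1{8\pi}|x|^2\log|x|$ put

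$$\zeta_k=\Gamma*\lambda_k-(\Gamma*\lambda_k)(x^k),\qquad y^*=y^0+\Big(0,\sum_k\chi_k\zeta_k\Big).$$

We have $\Delta^2(\chi_k\zeta_k)=\lambda_k+f_k$ with $f_k\in C_c^\infty(B^k)$, and

$$\|\chi_k\zeta_k\|_{C^1}+\|f_k\|_{C^2}\le C_k\beta_k,\qquad\|\nabla^2(\chi_k\zeta_k)\|_\infty\le C+C_k\beta_k.$$

If the $\rho_k$ are small enough, then $y^*$ and $y_d=y^*+\alpha\Delta^2y^0+\alpha(0,\sum f_k)$ are $C^{1,1}$, and $|y^*-q|\le r$ on each $B^k$. For $w\in W$,

$$\hat J(y^*+w)-\hat J(y^*)=\alpha\sum_k\int w_2\,d\lambda_k+\frac12\|w\|^2+\frac\alpha2\|\Delta w\|^2. \tag{6.1}$$

*Step 2: Feasibility.* The function $\tau(t)=t^2+\zeta_k(a_k,t)$ is even, $\tau(0)=0$, and

$$\tau''(t)=2+\frac1{8\pi}\int\big(2\log|t-z_2|+3\big)\,d\lambda_k(z).$$

By (P3) and the choice of $\beta_k$, we have $\tau''\ge0$, with equality on $[-\rho_k,\rho_k]$. Thus $\tau\ge0$, with equality on that interval. Since $0\le\chi_k\le1$, it follows that $y_2^*\ge q_2$ on $B^k\cap\{x_1=a_k\}$. For small $\rho_k$ we get on $B^k$

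$$y_2^*-q_2\ge-C_k\beta_k|x_1-a_k|\ge-\kappa|g(x_1)|.$$

Hence $y^*$ is feasible. On $I_k$ we have $y^*=q$ and, by symmetry, $\partial_1y_2^*=0$.

*Step 3: Optimality.* Let $y^*+w$ be feasible and put $b=\|w\|_\infty\le C\|\Delta w\|$. We claim that

$$\int w_2\,d\lambda_k\ge-C_k\beta_k^{1/2}\|\Delta w\|^2. \tag{6.2}$$

If $b>\min(\varepsilon_kr_k/4,\,r/2)$, this follows from $\int w_2\,d\lambda_k\ge-\beta_kb\ge-C_k\beta_kb^2$.

Otherwise let $\delta=b/\varepsilon_k$ and $z\in I_k$. Since $g$ changes sign at $a_k$, there is $z'=z+(t',0)$ with $|t'|\le\delta$ and $(y_1^*+w_1)(z')=q_1$. Feasibility gives $w_2(z')\ge q_2-y_2^*(z')\ge-C\delta^2$. Therefore, for a.e. $z\in I_k$,

$$w_2(z)\ge-C\delta^2-\int_{-\delta}^{\delta}|\partial_1w_2(z+(t,0))|\,dt.$$

Integration against $\lambda_k$ gives the lower bound $-C\beta_k\delta^2-C\delta\|\lambda_k\|_{H^{-1}}\|w\|_{H^2}$, which proves (6.2).

Choose the $\rho_k$ so small that $\sum C_k\beta_k^{1/2}\le1/4$. Then (6.1) is at least $\frac\alpha4\|\Delta w\|^2$, and $y^*$ is the unique global solution.

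*Step 4: Discontinuity.* By (P3), $u_2^*=-\Delta y_2^*$ is continuous away from $0$. It equals $-2$ near $0$ in $\{x_1<0\}$. On the other hand,

$$u_2^*(x^k)=-2+\frac{\beta_k}{2\pi}\Big(\log\frac2{\rho_k}-1\Big)\longrightarrow2 .$$

Thus $u^*$ has no representative that is continuous at $0$. □

## Appendix

*Proof of Lemma 2.2:* Let $\mathcal L_z$ be the principal part of $\mathcal L$ frozen at $z$. For a plane wave with $|\omega|=1$,

$$\mathcal L_z\big(\varphi(w\cdot\omega)\,m(z,\omega)\big)=\Delta^2\big(\varphi(w\cdot\omega)\big)\,I.$$

For $m=I$ the formulas for $\Gamma_z$ give $\frac1{8\pi}|w|^2\log|w|+\text{const}\,|w|^2$ and $-|w|/(8\pi)$. Hence $\mathcal L_z\Gamma_z=\delta_0I$.

The elliptic operator $\mathcal L$ has a local parametrix [10, Section 18.1] with kernel

$$(2\pi)^{-n}\int e^{i(x-z)\cdot\xi}\big(\chi(\xi)m(z,\xi)+r(z,\xi)\big)\,d\xi.$$

Here $\chi$ is smooth, vanishes near $0$ and equals $1$ for large $\xi$, and $r$ is a symbol of order $-5$. The first term is a fundamental matrix of $\mathcal L_z$ up to a smooth error, so it differs from $\Gamma_z(x-z)$ by a smooth kernel. The functions $r$ and $|\xi|r$ are integrable in $\xi$, and so is $|\xi|^2r$ if $n=2$. If $n=3$, split the integral for the second derivatives at $|\xi|=1/|x-z|$ and integrate by parts in the outer part. This gives the bound $C(1+|\log|x-z||)\le C|x-z|^{-1/2}$.

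Thus the parametrix has the form $\Gamma_z(x-z)+K(x,z)$ with $K$ as stated. On $B_3$ the remainder $g$ solves $\mathcal Lg=f$ up to a smooth function bounded by $C|\mu|(\overline B_3)$. The interior $H^4$ estimate and the embedding $H^4\subset C^2$ complete the proof. □

*Proof of Lemma 2.3:* (a) We have $|\nabla^2\Gamma_z(w)|\le CG(|w|)$ and $|\nabla\Gamma_z(w)|\le C|w|G(|w|)$. Use the first bound if $|w|\ge2|h|$ and the second otherwise. The estimate for $T_z$ follows by integration, because $tG_{t|h|}\le G_{|h|}$ for $0<t\le1$.

(b) Let $r=\max(|h|,|w|)$. From $\Gamma_z(\cdot)=r^2\Gamma_z(\cdot/r)+Q_z(\cdot)\log r$ we obtain

$$T_z(w,h)=r^2T_z(w/r,h/r)+Q_z(h)\log r.$$

The first term is $O(|h|^2)$ by (a), and $\log r+G(r)$ is bounded for $r\le6$.

(c) By convexity of the absolute value,

$$t_\omega=|(w+h)\cdot\omega|-|w\cdot\omega|-\operatorname{sgn}(w\cdot\omega)\,h\cdot\omega\ \ge\ 0.$$

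Since $T_z=-\frac1{16\pi^2}\int t_\omega\,m(z,\omega)\,d\omega$, we have $T_z=-k\bar m$ with $\bar m\in\mathcal M$ and

$$k=\frac1{16\pi^2}\int t_\omega\,d\omega=\frac{|w+h|-\hat w\cdot(w+h)}{8\pi}\ \ge\ \frac{|\hat w\times h|^2}{16\pi|w+h|}.$$

The lower bound follows from $|w+h|\le2\max(|h|,|w|)$. The upper bound is (a) for $m=I$. □
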